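# Optimal Simultaneous Approximation for Multi-Objective Non-Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of one subset of $n$ elements that serves $m$ nonnegative, non-monotone submodular objectives at once. Without constraints, whenever some set meets $m$ given targets, we find a set that meets a fraction $1/2-\varepsilon$ of every target in time $2^{O(\varepsilon^{-7}m\log 2m)}\operatorname{poly}(n)$. The coefficient $1/2$ is optimal even for one objective, so this determines the approximability of the problem for all $m=O(\log n/\log\log n)$. For $m=\omega(\log n)$, the Exponential Time Hypothesis excludes every positive coefficient. Under a matroid constraint we attain $4/9-\varepsilon$ for every fixed $m$. Conversely, with two objectives and a cardinality constraint, any coefficient above $2\sqrt3-3\approx0.4641$ requires exponentially many value queries. The algorithms start from the comparison of Aggarwal and Lu (2026), whose action is deterministic and does not depend on the objective. We combine it with Lipschitz envelopes, a bounded pinning process, and a lower-tail bound for swap rounding that needs no monotonicity.

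## 1 Introduction

A selected subset is often judged by several criteria. A sensor placement should be informative under each plausible model, and a summary should be representative and nonredundant for each group of readers. Such criteria are typically submodular, and mutual information, cuts, and redundancy penalties make them non-monotone. A high weighted sum is not enough, because it can hide an objective whose value is zero.

We are given nonnegative submodular functions $f_1,\dots,f_m$ on $n$ elements and targets $t_1,\dots,t_m>0$. Assuming that some feasible set meets all the targets, we seek one feasible set $S$ with
$$f_j(S)\ge\alpha\,t_j\qquad(j=1,\dots,m),$$
and we call $\alpha$ the coefficient. For a fixed number of monotone objectives over a matroid, the single-objective optimum $1-1/e$ remains attainable up to $\varepsilon$ (Chekuri et al., 2010). Without monotonicity, guarantees were known for explicit constraint satisfaction problems such as Max-Cut (Bhangale et al., 2015). For general non-monotone objectives we know of no earlier constant coefficient.

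Our first main result settles the unconstrained problem. We attain
$$\alpha=\tfrac12-\varepsilon\qquad\text{in time}\qquad 2^{O(\varepsilon^{-7}m\log 2m)}\operatorname{poly}(n),$$
with no assumption on the marginals or on the size of the objectives relative to their targets. Additional objectives therefore cost nothing in the coefficient, up to $m=O(\log n/\log\log n)$. Bhangale et al. leave a gap between about $\log^{1/3}n$ objectives for their algorithms and $\omega(\log n)$ for hardness. For submodular objectives, including weighted cuts in graphs, digraphs, and hypergraphs, we reduce that gap to a factor $\log\log n$.

Our second main result concerns matroids. For every fixed $m\ge2$, the best coefficient lies in $[4/9,\,2\sqrt3-3]$. The upper end holds under a cardinality constraint and is below the bound $0.4704$ known for one objective. We do not close this interval.

**Technical novelty in achievability.** Aggarwal and Lu (2026) map a state $x$ to an action $h(x)$ and bound the deficit of that action by a term linear in $o-x$, for every comparator $o$. They use this for online learning. We use the fact that the same action serves all objectives. Any objective that is poorly served supplies a direction toward the common witness, so a perceptron-type iteration finds one fractional point that is good for all of them.

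A large expectation may come from rare large values, and truncation destroys non-monotone submodularity. We instead pass to Lipschitz envelopes, which remain submodular. We show that an envelope can undervalue the witness only a bounded number of times if the responsible elements are pinned each time. Adding noise to the witness lets us locate those elements without knowing it.

**Technical novelty in the upper bound.** The hard instance of Aggarwal and Lu is a weighted sum of components with a common optimum. We divide three of these components between two objectives and hide both behind one random permutation. A symmetric point must then satisfy two conflicting requirements, which gives the constant $2\sqrt3-3$.

**Contributions.**

1. **Unconstrained problem.** Theorem 5.4 attains $1/2-\varepsilon$. Section 6.3 shows that the coefficient is optimal and that the dependence on $m$ is nearly optimal.
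2. **Matroid constraints.** Theorem 5.5 converts any deterministic comparison with $h(x)\le x$ into a multi-objective algorithm, which gives $4/9-\varepsilon$.
3. **Upper bound.** Theorem 6.3 excludes coefficients above $2\sqrt3-3$ for two objectives.
4. **Rounding.** Lemma 5.2 proves a lower-tail bound for non-monotone objectives under swap rounding.

| Result | Objectives and constraint | Number $m$ | Coefficient |
|---|---|---|---|
| *Achievable coefficients* | | | |
| Chekuri et al. (2010) | monotone, matroid | fixed | $1-1/e-\varepsilon$ |
| Buchbinder et al. (2015) | general, none | $1$ | $1/2$ |
| Bhangale et al. (2015) | graph cuts, none | fixed | $1/2-\varepsilon$ |
| Theorem 5.4 | general, none | $O(\log n/\log\log n)$ | $1/2-\varepsilon$ |
| Theorem 5.5 | general, matroid | fixed | $4/9-\varepsilon$ |
| *Upper bounds* | | | |
| Feige et al. (2011) | general, none | $1$ | $1/2$ |
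| Aggarwal and Lu (2026) | general, cardinality | $1$ | $\approx0.4704$ |
| Theorem 6.3 | general, cardinality | $2$ | $2\sqrt3-3$ |

*Table 1: Guarantees for a single returned set. "General" means nonnegative and submodular.*

## 2 Related Work

**Several objectives.** Krause et al. (2008) introduce robust submodular observation selection and give bicriteria guarantees for monotone objectives. Udwani (2018) extends the coefficient of Chekuri et al. (2010) to growing $m$ under a large cardinality bound. Chen et al. (2017) turn a single-objective algorithm into a distribution that is good for each objective in expectation, although no set in its support need be good for all of them. For a fixed number of explicit graphs, semidefinite programming gives about $0.878$ for the max-min cut value (Bhangale et al., 2018).

**Comparison inequalities.** Upper-linearizable comparisons are due to Pedramfar and Aggarwal (2024). Lemma 4.1 is the comparison of Aggarwal and Lu (2026). On the unconstrained cube, objective-independent product distributions already appear in Roughgarden and Wang (2018). For one objective under down-closed constraints, Aggarwal and Du (2026) attain $2\sqrt3-3$, and Chen et al. (2026) characterize the optimal coefficient using a distribution over actions. Such a distribution does not suffice here, since different objectives may be served by different draws.

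**Influential elements.** Branching on influential variables is the method of Bhangale et al. (2015). Measuring marginals at a sparse and a dense random set follows the junta construction of Feldman and Vondrák (2016). The envelope is a classical infimal convolution. Our part is Lemma 4.3, which bounds the number of branching rounds per objective independently of $m$ and of the range of the objective.

**Rounding and upper bounds.** Chekuri et al. (2010) introduce swap rounding and prove a lower-tail bound for monotone objectives. Our hardness proof follows the symmetry-gap method of Vondrák (2013). It uses components from Aggarwal and Lu (2026, Section 6.2) and the replication device of Qi (2022).

## 3 Problem Definition and Background

### 3.1 Objectives and feasible sets

Let $V=[n]$ and $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. The function $f$ is submodular if every $\partial_if$ is nonincreasing, and $\lambda$-Lipschitz if $|\partial_if|\le\lambda$ for every $i$. We write $a^+$ and $a^-$ for the positive and negative parts of $a$, and $\triangle$ for symmetric difference.

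For $y\in[0,1]^V$, let $R_y$ contain each $i$ independently with probability $y_i$. Capital letters denote multilinear extensions, so $F(y)=\mathbb Ef(R_y)$. The derivative $\partial_iF(y)=\mathbb E\,\partial_if(R_y)$ does not depend on $y_i$ and is nonincreasing in $y$. A smooth function with a nonincreasing gradient is called DR-submodular.

The feasible family $\mathcal I$ consists of the independent sets of a matroid $\m M$ with polytope $P(\mathcal M)$. The unconstrained problem is the free matroid. We rescale all targets to one.

**Definition 3.1 (Simultaneous coefficient).** An instance consists of $\mathcal I$ and nonnegative submodular functions $f_1,\dots,f_m$. A *witness* is a set $O\in\mathcal I$ with $f_j(O)\ge1$ for all $j$. An algorithm *attains* $\alpha$ if, on every instance that has a witness, it returns with probability at least $2/3$ a set $S\in\mathcal I$ with $\min_jf_j(S)\ge\alpha$.

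### 3.2 Oracle model

The algorithms have value oracles on all subsets and an independence oracle, and arithmetic has unit cost. We use three standard polynomial-time routines (Schrijver, 2003; Fujishige, 2005):

- submodular minimization;
- Euclidean projection onto $P(\mathcal M)$;
- decomposition of a point of $P(\mathcal M)$ into a convex combination of at most $n+1$ independent sets.

Expectations of bounded variables are estimated by sampling, with accuracy given by Hoeffding's inequality. We take enough samples that all estimates in a run are accurate with probability at least $9/10$. This costs a factor logarithmic in the running time, and the proofs assume accurate estimates.

### 3.3 Deterministic comparisons

**Definition 3.2.** A *deterministic comparison* with coefficient $\alpha\in(0,1]$ consists, for each ground set, of a polynomial-time computable map $h:[0,1]^V\to[0,1]^V$ and a field $g(f,x)\in\mathbb R^V$ such that
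$$\alpha F(o)\le F(h(x))+\langle g(f,x),\,o-x\rangle\tag{1}$$
for every nonnegative submodular $f$ and all $x,o\in[0,1]^V$. For $1$-Lipschitz $f$, the field must have a polynomial-time unbiased estimator of Euclidean norm at most $\Gamma=\operatorname{poly}(n)$. The comparison is *downward* if $h(x)\le x$ for all $x$.

## 4 Structural Results

This section recalls the comparison and then reduces arbitrary objectives to Lipschitz ones.

### 4.1 An action common to all objectives

**Lemma 4.1 (Aggarwal and Lu, 2026).** For $c\in\{1/2,1\}$, the map $h(x)_i=x_i/(c+x_i)$ gives a deterministic comparison with coefficient $\alpha=4c/(2c+1)^2$ and $\Gamma=\sqrt n$. Thus $c=1/2$ gives coefficient $1/2$, and $c=1$ gives a downward comparison with coefficient $4/9$.

*Proof.* We include the argument for multilinear extensions. Put $p=h(x)$ and $\mu_i=x_i(1-x_i)/c$, and relabel so that $\mu_1\le\dots\le\mu_n$. Let $L^i,U^i,o^i$ agree with $p$ on the first $i$ coordinates and with $\mathbf0,\mathbf1,o$, respectively, on the others. Define
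$$a_i=\partial_iF(L^i),\qquad b_i=\partial_iF(U^i),\qquad w_i=(1-p_i)a_i+p_ib_i.$$
Since $L^i\le o^i\le U^i$, we have $b_i\le\partial_iF(o^i)\le a_i$. Therefore
$$\begin{aligned}
F(o^{i-1})-F(o^i)&=(o_i-p_i)\,\partial_iF(o^i)\le o_i(1-p_i)a_i-p_i(1-o_i)b_i\\
&=w_i(o_i-x_i)+x_i(1-p_i)a_i-p_i(1-x_i)b_i\\
&=w_i(o_i-x_i)+c\,[F(L^i)-F(L^{i-1})]+\mu_i[F(U^i)-F(U^{i-1})].
\end{aligned}$$
The last line uses $x_i(1-p_i)=cp_i$ and $p_i(1-x_i)=\mu_i(1-p_i)$.

Sum over $i$. The terms in $L^i$ total at most $cF(p)$. Summation by parts shows that the terms in $U^i$ total
$$\mu_nF(p)-\mu_1F(U^0)-\sum_{i<n}(\mu_{i+1}-\mu_i)F(U^i)\le\frac{F(p)}{4c}.$$
As $1+c+1/(4c)=1/\alpha$, inequality (1) holds with $g=\alpha w$. Sampling one marginal for each $a_i$ and $b_i$ gives an unbiased estimator, whose entries lie in $[-1,1]$ when $f$ is $1$-Lipschitz. ∎

### 4.2 Lipschitz envelopes

A *pinning* is a pair $(A,B)$ of disjoint sets, whose elements are forced in and out, respectively. Its free set is $W=V\setminus(A\cup B)$. It *agrees* with $O$ if $A\subseteq O$ and $B\cap O=\varnothing$. Fix $\lambda\in(0,1]$. The *envelope* of $f$ under the pinning is
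$$\bar f(S)=\min_{T\subseteq W}\bigl\{f(A\cup T)+\lambda|S\triangle T|\bigr\}\qquad(S\subseteq W).\tag{2}$$
Let $T(S)$ be a minimizer selected by a fixed rule, and let $\bar F$ be the multilinear extension of $\bar f$.

**Lemma 4.2 (Envelope).** If $f$ is nonnegative and submodular, then $\bar f$ is nonnegative, submodular, $\lambda$-Lipschitz, and computable in polynomial time. Moreover, $\bar f(S)\le f(A\cup S)$, and
$$i\in S\triangle T(S)\quad\Longrightarrow\quad|\partial_i\bar f(S)|=\lambda.\tag{3}$$

*Proof.* Let $\Phi(S,T)$ be the expression minimized in (2). The term $|S\triangle T|$ is the cut function of a matching between two copies of $W$, so $\Phi$ is jointly submodular. With $T=T(S)$ and $T'=T(S')$,
$$\bar f(S)+\bar f(S')\ge\Phi(S\cup S',T\cup T')+\Phi(S\cap S',T\cap T')\ge\bar f(S\cup S')+\bar f(S\cap S').$$
Evaluating $\bar f$ is one submodular minimization. Nonnegativity is immediate, and $T=S$ gives the upper bound.

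Toggling an element of $S$ changes each $\Phi(S,T)$ by $\pm\lambda$, so $\bar f$ is $\lambda$-Lipschitz. Toggling $i\in S\triangle T(S)$ while keeping the minimizer fixed lowers $\Phi$ by $\lambda$, which proves (3). ∎

### 4.3 A bounded pinning process

The envelope can be far below $f$ at the witness, and pinning repairs this. Fix a witness $O$, a number $\delta\le1/11$ with $1/\delta$ an integer, and a noise level $\rho\in\{0,\delta\}$. For a pinning that agrees with $O$, define $o\in[0,1]^W$ by
$$o_i=1-\rho\quad(i\in O),\qquad o_i=\rho\quad(i\notin O).\tag{4}$$
Objective $j$ is *deficient* if $\bar F_j(o)<1-6\delta$. An element $i\in W$ is *critical* for $j$ if
$$\Pr\{i\in R_o\triangle T_j(R_o)\}>\delta,$$
where $T_j$ is the minimizer in (2) for $f_j$.

**Lemma 4.3 (Few rounds per objective).** Start from the empty pinning. In each round, select a deficient objective and pin, in agreement with $O$, any set of free elements that includes all its critical elements. Then each objective is selected fewer than $1/\delta$ times.

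*Proof.* Suppose that $j$ is selected in $1/\delta$ rounds, indexed by $r$. Using the pinning at the start of round $r$, form the random set $Y_r=A\cup T_j(R_o)$. By (2) and deficiency,
$$\mathbb Ef_j(Y_r)\le\bar F_j(o)<1-6\delta.\tag{5}$$

Fix an element $i$. If it was pinned before round $r$, then $i\notin Y_r\triangle O$. If it is free and not critical in that round, then $\Pr\{i\in Y_r\triangle O\}\le\rho+\delta\le2\delta$. It is critical in at most one of these rounds, because it is then pinned.

Let $Y=Y_r$ for a uniformly random $r$. Then $\Pr\{i\in Y\triangle O\}\le3\delta$ for every $i$. Lemma A.1(i) gives $\mathbb Ef_j(Y)\ge(1-6\delta)f_j(O)\ge1-6\delta$, contradicting (5). ∎

**Corollary 4.4.** For $\rho=0$, some pinning of at most $m/(\delta\lambda)$ elements agrees with $O$ and has no deficient objective.

*Proof.* Here $R_o=S:=O\cap W$, and the critical set of $j$ is $S\triangle T_j(S)$. If $j$ is deficient, then $\lambda|S\triangle T_j(S)|\le\bar f_j(S)<1$. Pin exactly this set in each round and apply Lemma 4.3. ∎

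### 4.4 Locating the critical elements

When $\rho=\delta$, the critical elements lie in a short list that can be computed without $O$.

**Lemma 4.5 (Candidate list).** Let $\rho=\delta$. Given a pinning and an index $j$, we can compute a set $J\subseteq W$ in time $\operatorname{poly}(n,1/\lambda,1/\delta)$ with the following property. If the pinning agrees with $O$ and $j$ is deficient, then $J$ contains every critical element of $j$, and $|J|\le4/(\lambda\delta^4)$.

*Proof.* Omit the index $j$. Let $R^-=R_{\delta\mathbf1}$ and $R^+=R_{(1-\delta)\mathbf1}$, and define
$$s_i=\mathbb E\bigl[\partial_i\bar f(R^-)^+\bigr]+\mathbb E\bigl[\partial_i\bar f(R^+)^-\bigr].$$
Estimate each $s_i$ within $\lambda\delta/4$. Let $J$ consist of the elements whose estimates are at least $3\lambda\delta/4$.

Couple the random sets so that $R^-\subseteq R_o\subseteq R^+$. Submodularity gives $\mathbb E|\partial_i\bar f(R_o)|\le s_i$. By (3), a critical element has $s_i>\lambda\delta$ and hence belongs to $J$.

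The marginal $\partial_i\bar f(R)$ does not depend on whether $i\in R$. Lemma A.1(iii) and (ii) therefore give
$$\delta\sum_is_i=\mathbb E\sum_{i\in R^-}\partial_i\bar f(R^-)^++\mathbb E\sum_{i\notin R^+}\partial_i\bar f(R^+)^-\le2\max\bar f\le\frac{2\bar F(o)}{\delta^2}\le\frac2{\delta^2}.$$
Every member of $J$ has $s_i\ge\lambda\delta/2$, and the size bound follows. ∎

## 5 Achievability

We first find a common fractional point for Lipschitz objectives and then round it.

### 5.1 One fractional point for all objectives

**Lemma 5.1 (Simultaneous ascent).** Fix a deterministic comparison with coefficient $\alpha$ and a matroid polytope $K$. Let $f_1,\dots,f_m$ be nonnegative, submodular, and $1$-Lipschitz. Given $v$ and $\delta>0$, suppose that some $o\in K$ has $F_j(o)\ge v$ for all $j$. In time $\operatorname{poly}(n,m,1/\delta)$ we can find $x\in K$ with
$$F_j(h(x))\ge\alpha v-3\delta\qquad(j=1,\dots,m).$$

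*Proof.* Start at $x=\mathbf0$. Estimate every $F_j(h(x))$ within $\delta$. This takes polynomially many samples because the values of $f_j$ lie in an interval of length $n$. Stop if all estimates are at least $\alpha v-2\delta$.

Otherwise, choose $j$ with a smaller estimate. Then $F_j(h(x))<\alpha v-\delta$, so (1) gives $\langle g(f_j,x),o-x\rangle>\delta$. Average samples of the estimator to obtain $\hat g$ within distance $\delta/(2\sqrt n)$ of this field. Then $\|\hat g\|\le\Gamma$ and $\langle\hat g,o-x\rangle>\delta/2$.

Replace $x$ by the projection $x'$ of $x+\eta\hat g$ onto $K$, where $\eta=\delta/(2\Gamma^2)$. Projection is nonexpansive, so
$$\|x'-o\|^2\le\|x-o\|^2-\eta\delta+\eta^2\Gamma^2=\|x-o\|^2-\frac{\delta^2}{4\Gamma^2}.$$
Since $\|o\|^2\le n$, there are at most $4n\Gamma^2/\delta^2$ updates. ∎

If the procedure is called without the hypothesis on $o$, we abort it once it exceeds this number of updates.

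### 5.2 Rounding without monotonicity

We apply swap rounding along a balanced binary tree. The quadratic variation at each level is bounded by the current value, even though the marginals may have either sign.

**Lemma 5.2 (Lower tail).** Let $p$ be the average of the indicator vectors of $N$ given independent sets, where $N$ is a power of two. In time $\operatorname{poly}(n,N)$ we can sample an independent set $S$ such that every nonnegative $\lambda$-Lipschitz submodular $f$ satisfies
$$\mathbb E\,e^{-\theta f(S)}\le\exp\bigl(-\theta(1-8\lambda\theta)F(p)\bigr)\qquad\bigl(0\le\theta\le1/(8\lambda)\bigr).\tag{6}$$

*Proof.* Pad the sets to bases by adding free dummy elements and truncating the matroid to its original rank. The objective ignores the dummies.

*One level.* Suppose that $k\ge2$ bases remain, with average $x$. Pair them and process the pairs in turn. While a pair $B,B'$ differs, use symmetric exchange to select $i\in B\setminus B'$ and $i'\in B'\setminus B$ such that $B-i+i'$ and $B'-i'+i$ are bases. A fair coin decides whether to replace $B$ by the first set or $B'$ by the second. When every pair has become equal, keep one base from each. Let $x'$ be the average of these $k/2$ bases.

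A *slot* $c$ is a pair together with an element of its initial symmetric difference. Let $z_c$ be the fraction of the two bases that contain this element. Initially $z=\frac12\mathbf1$. Each coin moves two slots by $1/2$ in opposite directions, and each slot moves exactly once.

Each coordinate of the current average is a constant plus $2/k$ times the sum of $z_c$ over the slots of that element. This affine map has nonnegative coefficients and sends the cube of slots into the unit cube. Its composition $\Psi(z)$ with $F$ is therefore nonnegative and DR-submodular, with $|\partial_c\Psi|\le2\lambda/k$. Lemma A.1(ii) gives $\max\Psi\le4\Psi(\frac12\mathbf1)=4F(x)$.

*Total variation.* Let $a_c$ be the value of $\partial_c\Psi$ just before slot $c$ moves. Fix a run. Starting at $z=\mathbf0$, raise the slots with $a_c>0$ to $1/2$ one at a time, in reverse order of their moves. While $c$ is raised, the point lies below the point at which $a_c$ was measured, because every slot that moves no earlier than $c$ was still at $1/2$ there. Thus $\Psi$ gains at least $a_c/2$, and $\sum_ca_c^+\le2\max\Psi$.

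Lowering the slots with $a_c<0$ from $z=\mathbf1$ gives the same bound for $\sum_ca_c^-$. Hence on every run
$$\sum_c|a_c|\le16F(x).\tag{7}$$

*Exponential moment.* Step $t$ moves the average by $\xi_t(e_i-e_{i'})/k$ for a fair sign $\xi_t$. Since $F$ is multilinear and $\partial_i\partial_{i'}F\le0$, its value increases by at least $\xi_td_t$. Here $d_t=(a_c-a_{c'})/2$ is determined before the coin, and $c,c'$ are the two moving slots. By (7),
$$\sum_td_t^2\le\frac12\sum_ca_c^2\le\frac{16\lambda}kF(x).$$
The inequality $\cosh u\le e^{u^2/2}$, applied one step at a time, gives $\mathbb E\exp(-\theta\sum_t\xi_td_t-\frac{\theta^2}2\sum_td_t^2)\le1$. Conditional on the bases at the start of the level, it follows that
$$\mathbb E\,e^{-\theta F(x')}\le\exp\bigl(-\theta(1-8\lambda\theta/k)F(x)\bigr)\qquad(\theta\ge0).\tag{8}$$

*All levels.* Let $S$ be the last remaining base with the dummies removed. Put $\theta_1=\theta$ and $\theta_k=\theta_{k/2}(1-8\lambda\theta_{k/2}/k)$ for $k=2,4,\dots,N$. These numbers lie in $[0,\theta]$, so $\theta_N\ge\theta-8\lambda\theta^2\sum_k1/k\ge\theta(1-8\lambda\theta)$. Applying (8) from the last level to the first proves (6). ∎

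**Corollary 5.3 (Simultaneous rounding).** Let $0<\delta\le1$ and $\lambda=\delta^2/(32\ln(10m))$. Suppose that $f_1,\dots,f_m$ are nonnegative, submodular, and $\lambda$-Lipschitz, and that $p\in P(\mathcal M)$ has $F_j(p)\ge v$ for all $j$, where $v\le1$. In polynomial time we can sample $S\in\mathcal I$ such that $\min_jf_j(S)\ge v-2\delta$ with probability at least $9/10$.

*Proof.* We may assume $v\ge2\delta$. Let $N$ be the least power of two that is at least $n(n+1)/\delta$. Decompose $p$ into at most $n+1$ independent sets, round the weights down to multiples of $1/N$, and give the remaining weight to $\varnothing$. Each coordinate changes by at most $(n+1)/N$, so each $F_j$ remains at least $u:=v-\delta\in[0,1]$.

Apply Lemma 5.2 with $\theta=\delta/(16\lambda)$. Markov's inequality gives
$$\Pr\{f_j(S)\le u-\delta\}\le e^{-\theta\delta+8\lambda\theta^2u}\le e^{-\delta^2/(32\lambda)}=\frac1{10m}.$$
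A union bound completes the proof. ∎

### 5.3 The algorithms

For $0<\varepsilon<1$, set
$$\delta=\frac1{\lceil11/\varepsilon\rceil},\qquad\lambda=\frac{\delta^2}{32\ln(10m)}.\tag{9}$$

> **Algorithm 1: Solving one pinning $(A,B)$ with $A\in\mathcal I$**
>
> 1. Form the envelopes $\bar f_1,\dots,\bar f_m$. Let $K$ be the polytope of the matroid obtained by contracting $A$ and deleting $B$.
> 2. Apply Lemma 5.1 to the envelopes with $v=1-6\delta$, and let $p=h(x)$.
> 3. Round $p$ to $S$ by Corollary 5.3, and output $A\cup S$.

Suppose that the pinning agrees with a witness and has no deficient objective. Suppose also that $h(K)\subseteq K$ and that the point $o$ of (4) lies in $K$. Then Lemmas 4.2 and 5.1 and Corollary 5.3 show that, with probability at least $9/10$, the output is feasible and satisfies
$$f_j(A\cup S)\ge\bar f_j(S)\ge\alpha(1-6\delta)-5\delta\ge\alpha-\varepsilon\qquad(j=1,\dots,m).\tag{10}$$

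Both algorithms below run Algorithm 1 on a family of pinnings and return the output with the largest value of $\min_jf_j$. If the family contains one pinning as above, the success probability is at least $4/5$, including the failure probability of the estimates.

**Theorem 5.4 (Unconstrained problem).** For $\mathcal I=2^V$, the coefficient $1/2-\varepsilon$ is attained in time $2^{O(\varepsilon^{-7}m\log2m)}\operatorname{poly}(n)$.

*Proof.* Use Lemma 4.1 with $c=1/2$, and take $\rho=\delta$. The set $K$ is a cube, so it contains $o$ and $h(K)$.

Build a tree of depth at most $m/\delta$ whose root is the empty pinning. At each node above the last level and for each $j$, compute the list $J$ of Lemma 4.5. If $|J|\le4/(\lambda\delta^4)$, create one child for each of the $2^{|J|}$ ways of pinning $J$. By (9), the number of nodes is at most
$$2\bigl(m\,2^{4/(\lambda\delta^4)}\bigr)^{m/\delta}=2^{O(\varepsilon^{-7}m\log2m)}.$$
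The work per node, including Algorithm 1, is polynomial in $n$, $m$, and $1/\varepsilon$.

Fix a witness $O$ and start at the root. Whenever some $j$ is deficient, move to the child for $j$ that agrees with $O$. By Lemma 4.5, this child exists and pins every critical element of $j$. By Lemma 4.3, the walk stops after fewer than $m/\delta$ steps at a node with no deficient objective. At that node (10) applies. ∎

**Theorem 5.5 (One matroid).** Every downward deterministic comparison with coefficient $\alpha$ gives an algorithm attaining $\alpha-\varepsilon$ under a matroid constraint in time $(n+1)^{O(\varepsilon^{-3}m\log2m)}$. In particular, $4/9-\varepsilon$ is attained in this time.

*Proof.* Take $\rho=0$ and enumerate all pinnings with $A\in\mathcal I$ and at most $m/(\delta\lambda)$ pinned elements. There are at most $(2n+1)^{m/(\delta\lambda)}$ of them. By Corollary 4.4, one agrees with $O$ and has no deficient objective.

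For that pinning, $o$ is the indicator vector of $O\setminus A$, which is independent in the contracted matroid. Also $h(K)\subseteq K$, because $h(x)\le x$ and $K$ is down-closed. Thus (10) applies. Lemma 4.1 with $c=1$ gives the last assertion. ∎

**Remark 5.6.** If the normalized objectives are already $\lambda$-Lipschitz, no pinning is needed, and both coefficients are attained in time $\operatorname{poly}(n,m,1/\varepsilon)$ for every $m$. For integer-valued objectives bounded by $M$, trying $O(\varepsilon^{-1}\log 2M)$ common targets gives the same coefficients for $\max_{S\in\mathcal I}\min_jf_j(S)$.

## 6 Upper Bounds

### 6.1 A symmetry gap for several objectives

Let $\mathcal G$ be a group of permutations of a finite set $X$, and let $\mathsf T$ replace the coordinates in each orbit by their mean. We use the following smoothing result (Vondrák, 2013, Lemma 3.2, in the form of Aggarwal and Lu, 2026, Lemma C.1).

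*Let $F:[0,1]^X\to\mathbb R_{\ge0}$ be multilinear, DR-submodular, and $\mathcal G$-invariant. For every $\nu>0$ there are $\eta>0$ and a nonnegative $C^2$ DR-submodular function $\hat F$ such that $|\hat F-F|\le\nu$, and $\hat F(y)=\hat F(\mathsf Ty)$ whenever $\|y-\mathsf Ty\|^2\le\eta$.*

**Lemma 6.1 (Simultaneous symmetry gap).** Let $F_1,\dots,F_m$ satisfy these hypotheses. Suppose that they all equal one at the indicator vector of a set $X^*$ with $|X^*|\le r$. Put
$$\beta=\max\Bigl\{\min_jF_j(y):y\in[0,1]^X,\ y=\mathsf Ty,\ \sum_ey_e\le r\Bigr\}.$$
For every fixed $\varepsilon>0$, attaining $\beta+\varepsilon$ on $n=L|X|$ elements under the constraint $|S|\le Lr$ requires $\exp(\Omega(n))$ value queries.

*Proof.* Choose $\nu\in(0,1)$ with $(\beta+\nu)/(1-\nu)<\beta+\varepsilon$. Smooth each $F_j$, and let $\eta$ be the smallest of the resulting radii. Draw $\sigma_1,\dots,\sigma_L$ independently and uniformly from $\mathcal G$. For $S\subseteq[L]\times X$, define
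$$\xi(S)_e=\frac1L\bigl|\{l:(l,\sigma_l(e))\in S\}\bigr|,\qquad f_j(S)=\frac{\hat F_j(\xi(S))}{1-\nu}.$$
The map $\xi$ is linear in the indicator vector of $S$ with nonnegative coefficients, so each $f_j$ is nonnegative and submodular. The set $\{(l,\sigma_l(e)):l\in[L],\ e\in X^*\}$ is a witness.

For fixed $S$, the vector $y(S)=\mathsf T\xi(S)$ does not depend on the permutations and equals $\mathbb E\,\xi(S)$. Hoeffding's inequality gives
$$\Pr\{\|\xi(S)-y(S)\|^2>\eta\}\le2|X|e^{-2L\eta/|X|}.\tag{11}$$

Fix the random seed of an algorithm with at most $Q$ queries, and run it with the reference answers $\hat F_j(y(S))/(1-\nu)$. Its queries and output are then independent of the permutations. Except with probability $Q+1$ times the bound in (11), the reference answers equal the true values on all these sets. In that case, induction on the queries shows that the true run is identical.

If the output $S$ of such a run is feasible, then $y(S)$ is invariant and has coordinate sum at most $r$. Hence $\min_jf_j(S)\le(\beta+\nu)/(1-\nu)<\beta+\varepsilon$. Averaging over seeds, success probability $2/3$ forces $Q=\exp(\Omega(L))$. ∎

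### 6.2 A two-objective construction

Put $\gamma=2\sqrt3-3$, fix $N\ge2$, and let $\ell=N(N-1)$ and $r=N^2$. The coordinates are $u$, $v$, $a_i$, and $b_{il}$, for $i\in[N]$ and $l\in[\ell]$. With $\bar b_i=\ell^{-1}\sum_lb_{il}$, define
$$F_1=u+v-2uv,\qquad F_2=\gamma\sum_{i}(1-a_i)\bar b_i+(1-\gamma)(1-uv)\frac{\sum_ia_i}{N-1}.$$
Let $\mathcal G$ be generated by the exchange of $u$ and $v$, the permutations of the indices $i$, and the permutations of the copies $b_{i1},\dots,b_{i\ell}$ for each $i$.

**Lemma 6.2.** This pair satisfies the hypotheses of Lemma 6.1 with $\beta\le\gamma N/(N-1)$.

*Proof.* Both polynomials are nonnegative, multilinear, and invariant, and all their mixed second derivatives are nonpositive. Let $X^*$ consist of $u$, the coordinates $a_2,\dots,a_N$, and all copies $b_{1l}$. Its size is $N+\ell=r$, and both polynomials equal one there.

An invariant point has $u=v=q$, $a_i=s$, and $b_{il}=t$. The budget gives $N\ell t\le N^2$, so $Nt\le N/(N-1)$. Hence
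$$F_1=2q(1-q),\qquad F_2\le\frac N{N-1}\bigl[\gamma(1-s)+(1-\gamma)(1-q^2)s\bigr].$$
The number $q_0=(\sqrt3-1)/2<1/2$ satisfies
$$2q_0(1-q_0)=\gamma,\qquad(1-\gamma)(1-q_0^2)=(4-2\sqrt3)\frac{\sqrt3}2=\gamma.$$
If $q\le q_0$, then $F_1\le\gamma$. If $q>q_0$, the bracket is at most $\gamma(1-s)+\gamma s=\gamma$. ∎

**Theorem 6.3 (Two objectives).** For every fixed $m\ge2$ and $\varepsilon>0$, attaining $2\sqrt3-3+\varepsilon$ under a cardinality constraint requires $\exp(\Omega(n))$ value queries.

*Proof.* Choose $N$ with $\gamma/(N-1)\le\varepsilon/2$ and apply Lemmas 6.1 and 6.2 with accuracy $\varepsilon/2$. For $m>2$, repeat an objective. ∎

### 6.3 The resulting approximation thresholds

The next observation is the hardness argument of Bhangale et al. (2015), stated for modular objectives.

**Proposition 6.4 (Number of objectives).** Under the randomized Exponential Time Hypothesis, no algorithm attains a positive coefficient for $\mathcal I=2^V$ in time $2^{o(m)}\operatorname{poly}(n)$.

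*Proof.* Given a 3-CNF formula with $m$ clauses, let $f_j(S)$ count the true literals of clause $j$ under the assignment $S$. These functions are nonnegative and modular. The witnesses are exactly the satisfying assignments, and so are the sets with $\min_jf_j>0$. Such an algorithm would decide satisfiability in time $2^{o(m)}$. The sparsification lemma (Impagliazzo et al., 2001) shows that this contradicts the hypothesis. ∎

Padding with irrelevant elements then rules out polynomial time for $m=\omega(\log n)$.

**Theorem 6.5 (Thresholds).** Let $\alpha_{\rm free}(m)$ and $\alpha_{\rm mat}(m)$ be the suprema of the constant coefficients attainable in polynomial time without constraints and under one matroid, respectively. Then
$$\alpha_{\rm free}(m)=\frac12\quad\text{for }1\le m=O\Bigl(\frac{\log n}{\log\log n}\Bigr),\qquad\frac49\le\alpha_{\rm mat}(m)\le2\sqrt3-3\quad\text{for fixed }m\ge2.$$

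*Proof.* The lower bounds are Theorems 5.4 and 5.5, and the matroid upper bound is Theorem 6.3. The upper bound $1/2$ is due to Feige et al. (2011). It also follows from Lemma 6.1 with $X=\{u,v\}$, $r=2$, and the single objective $u+v-2uv$. ∎

**Remark 6.6.** Theorems 5.5 and 6.3 imply that no downward deterministic comparison has a coefficient above $2\sqrt3-3$. This is exactly the coefficient that Aggarwal and Du (2026) obtain for one objective. If their comparison is downward and deterministic in the sense of Definition 3.2, then $\alpha_{\rm mat}(m)=2\sqrt3-3$ for every fixed $m\ge2$. We have not verified this hypothesis, and none of our theorems relies on it.

## 7 Conclusions

A deterministic action that does not depend on the objective gives one fractional point that is good for many objectives. Envelopes, pinning, and balanced swap rounding turn that point into one set. Without constraints, the optimal simultaneous coefficient is $1/2$ for up to $O(\log n/\log\log n)$ objectives.

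Two questions remain open. One is whether the factor $\log\log n$ can be removed. The other is the exact coefficient under a matroid constraint, which lies in $[4/9,\,2\sqrt3-3]$.

## Appendix A. Standard Facts

**Lemma A.1.** Let $f$ be nonnegative and submodular, and let $\Psi$ be a nonnegative DR-submodular function on a unit cube.

(i) If a random set $Y$ satisfies $\Pr\{i\in Y\triangle O\}\le\rho<1/2$ for every $i$, then $\mathbb Ef(Y)\ge(1-2\rho)f(O)$. No independence is required.

(ii) If every coordinate of $y$ lies in $[\delta,1-\delta]$, where $0<\delta\le1/2$, then $\Psi(y)\ge\delta^2\max\Psi$.

(iii) For every $S$, both $\sum_{i\in S}\partial_if(S)^+$ and $\sum_{i\notin S}\partial_if(S)^-$ are at most $f(S)$.

*Proof.* (i) Put $y_i=\Pr\{i\in Y\}$. The Lovász extension is the minimum expected value among distributions with given marginals (Lovász, 1983), so $\mathbb Ef(Y)\ge\int_0^1f(\{i:y_i>\theta\})\,d\theta$. The level set equals $O$ for $\rho<\theta<1-\rho$, and the integrand is nonnegative elsewhere.

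(ii) The function $\Psi$ is concave along nonnegative directions. Fix $z$ and let $w$ be the coordinatewise minimum of $y$ and $z$. Since $y\le(1-\delta)\mathbf1$ and $w\ge\delta z$, the points
$$y'=w+\frac{y-w}{1-\delta}\ge w,\qquad z'=z-\frac{z-w}{1-\delta}\le z$$
lie in the cube. We have $y=\delta w+(1-\delta)y'$ and $w=\delta z+(1-\delta)z'$. Concavity and nonnegativity give $\Psi(y)\ge\delta\Psi(w)\ge\delta^2\Psi(z)$.

(iii) Remove the elements of $S$ with positive marginal one at a time. By submodularity, removing $i$ lowers the value by at least $\partial_if(S)$, and the final value is nonnegative. Adding the outside elements with negative marginal gives the second bound. ∎
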